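# Minimax rates for sparse high-dimensional mixtures of linear mixed-effects models under sub-Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for estimating the weights, fixed effects and random-effects covariance matrices in a mixture of linear mixed-effects models. There are $n$ subjects with about $m$ measurements each, $s$ active fixed effects among $p$, and $d$ active random effects among $q$. The squared-error rate, capped at one, is

$$\frac1n+\frac{s\log(ep/s)+d\log(eq/d)}{nm}+\min\Big\{\frac{d^2}{nm^2},\frac{\sqrt d}{m\sqrt n}\Big\}.$$

We assume independent, identically distributed and well-conditioned sub-Gaussian covariate vectors, bounded effect sizes and variances, and $2\le d\le n^{1-\nu}$ for some $\nu>0$. The number of clusters is unknown but at most a constant $\bar G$, and their weights and parameter differences are bounded below. We need $m\ge2$ for one cluster, $m\ge3$ for centered Gaussian covariates when the clusters differ beyond their intercepts, and $m\ge6\bar G$ otherwise. Yang and Wu (2023) obtained the rate $(\log p+\log q)/n$ for some local minimizer of a penalized likelihood, with one cluster and bounded $s$ and $d$. Our estimator instead uses moments and a search over supports. It needs no starting value, and it is sparsistent after thresholding.

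**KEYWORDS:** linear mixed-effects models, method of moments, minimax rate, model-based clustering, sparse covariance matrix

## 1 | INTRODUCTION

A longitudinal cohort often contains subgroups in which different covariates matter. A mixture of linear mixed-effects models (LMM) gives each subgroup its own fixed effects and its own covariance matrix of random effects. With many candidate covariates, both must be selected, and the subgroup labels are not observed.

Du et al. (2013) studied this problem in fixed dimension. For one cluster, Li et al. (2018) let both dimensions diverge, treating the two kinds of effects separately. Yang and Wu (2023) proposed a doubly penalized clustering method and gave a joint analysis. Their Theorem 1 provides a local minimizer with squared error $O_p\{(\log p+\log q)/n\}$, and their Theorem 2 shows that it is sparsistent. Four questions remain. (1) Both theorems concern one cluster, so they do not cover the mixture. (2) The numbers of active effects are bounded. (3) The rate shows no benefit from repeated measurements, and there is no lower bound. (4) The theorems do not say which local minimizer is the good one.

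Other work treats parts of the single-cluster problem. Li, Cai and Li (2022) obtained optimal rates for the fixed effects and for finitely many variance components. Yue et al. (2024) and Thompson et al. (2025) estimate many random-effect variances, assuming a diagonal covariance. Chen et al. (2026) allow an unstructured covariance. They prove selection consistency for the random effects under an irrepresentability condition, taking the fixed effects as known. Rates for a subspace shared by many regressions were obtained by Duchi et al. (2022), Niu et al. (2024) and Cai et al. (2026). For sparse mixtures of two regressions without random effects, Wang et al. (2023) analyzed a penalized EM algorithm. Their bound needs a good starting value and a large signal-to-noise ratio, and it loses a power of $\log n$.

This paper makes three contributions, under the conditions summarized in the abstract and stated in Section 3.1. First, we give a finite-sample risk bound for the whole mixture. The clusters may overlap, their number is estimated, and $s$, $d$ and $m$ may grow. The logarithms of the dimensions are divided by $nm$ rather than $n$. Second, we prove a matching lower bound for every admissible covariate distribution. To our knowledge, the resulting rate for a sparse unstructured random-effects covariance is new even for one cluster. Third, we prove sparsistency and show that refitting removes $p$ and $q$ from the rate when the active effects are large enough.

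These results concern a new estimator and say nothing about the penalized likelihood of Yang and Wu. We also do not claim that their regularity conditions imply ours. In particular, our covariate vectors are independent within a subject.

Section 2 constructs the estimator for one cluster. Section 3 extends it to mixtures and states the theorems. Section 4 concludes, and all proofs are in the Supporting Information.

## 2 | LMM WITH GROWING NUMBERS OF ACTIVE FIXED AND RANDOM EFFECTS

Let the vector $w_{ij}$ list each candidate covariate once, for measurement $j$ of subject $i$. One coordinate may be an intercept. The candidates for fixed and random effects form index sets $\mathcal P$ and $\mathcal Q$, of sizes $p$ and $q$, which may overlap. The LMM is

$$y_{ij}=w_{ij}^T\gamma_i+\epsilon_{ij},\qquad \gamma_i\sim N(\beta,\Psi),\qquad \epsilon_{ij}\sim N(0,\sigma^2),\qquad j\le m_i, \tag{1}$$

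with independent $\gamma_i$ and errors. Here $\beta$ is supported on $\mathcal P$ and $\Psi$ on $\mathcal Q\times\mathcal Q$. In the notation of Yang and Wu, $\Psi=\sigma^2D=\sigma^2LL^T$.

Write $\Sigma=E(w_{ij}w_{ij}^T)$, which is unknown, and put

$$\Lambda=s\log\frac{ep}s+d\log\frac{eq}d,\qquad \rho^2=\frac1n+\frac{\Lambda}{nm}+\min\Big\{\frac{d^2}{nm^2},\frac{\sqrt d}{m\sqrt n}\Big\}. \tag{2}$$

If $n<3$ or $\rho>1$, the estimator returns a fixed admissible parameter. We describe it in the remaining case.

### 2.1 | Weighted block moments

Form three disjoint groups of $n_0=\lfloor n/3\rfloor$ subjects, and keep the first $m$ measurements of each subject. Let $\hat\Sigma$ be the average of $w_{ij}w_{ij}^T$ over group 1.

Reserve the first $k_1$ measurements of each subject, where $k_1=0$ for a single LMM. From the others, form two disjoint blocks of size $\ell=\lfloor(m-k_1)/2\rfloor$. Let $[t]$ denote $t$ clipped to $[-T,T]$, where $T=\lceil\rho^{-\nu/8}\rceil$. Let $u_i$ and $u_i'$ be the averages of $w_{ij}[y_{ij}]$ over the two blocks. For weights $\omega_i$ on a group of subjects, define

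$$b(\omega)=\frac1{n_0}\sum_i[\omega_i]u_i,\qquad A(\omega)=\frac1{n_0}\sum_i[\omega_i]u_iu_i'^T. \tag{3}$$

With unit weights, these estimate $\Sigma\beta$ and $\Sigma(\beta\beta^T+\Psi)\Sigma$. Such within-subject cross-products were used by Kong et al. (2020), Duchi et al. (2022) and Niu et al. (2024).

### 2.2 | Sparse minimum-distance estimation

Let $\mathcal U$ consist of the sets $S\cup K$ with $S\subset\mathcal P$, $|S|=\min(2s,p)$, $K\subset\mathcal Q$ and $|K|=\min(2d,q)$. Let $\mathcal X$ be the set of vectors of norm at most one that are supported on a member of $\mathcal U$. Put

$$r=\min\{2d,\lceil m\sqrt{n/d}\,\rceil\}.$$

Let $\mathcal T$ contain the matrices $xx'^T$ with $x,x'\in\mathcal X$. Let it also contain the matrices of rank at most $r$ and Frobenius norm at most one that are supported on some $K\times K$. Define

$$\|b\|_{\mathcal X}=\sup_{x\in\mathcal X}|x^Tb|,\qquad \|A\|_{\mathcal T}=\sup_{\Delta\in\mathcal T}|\langle\Delta,A\rangle|.$$

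Given a pair $(b,A)$, we compute

$$\hat\beta\in\arg\min_\beta\|b-\hat\Sigma\beta\|_{\mathcal X},\qquad \hat\Psi\in\arg\min_\Psi\|A-\hat\Sigma(\hat\beta\hat\beta^T+\Psi)\hat\Sigma\|_{\mathcal T}. \tag{4}$$

The first minimum is over $s$-sparse vectors on $\mathcal P$ with $\|\beta\|^2\le B$, for a given bound $B$. The second is over matrices $\Psi\succeq0$ on $\mathcal Q\times\mathcal Q$ with at most $d$ nonzero rows and $\operatorname{tr}\Psi\le B$. The criteria are in the spirit of the Dantzig selector (Candès and Tao, 2007). For a single LMM, our estimator is (4) with $(b,A)=(b(1),A(1))$.

## 3 | CLUSTER-SPECIFIC ESTIMATION IN A MIXTURE OF LMM

### 3.1 | Mixture of LMM and regularity conditions

Subjects are independent, and subject $i$ has an unobserved label $g_i$ with $P(g_i=g)=\pi_g$ for $g\le G$. Given $g_i=g$, model (1) holds with parameters $(\beta_g,\Psi_g,\sigma_g^2)$.

Fix constants $\bar G\ge G$, $B\ge2$, $0<a\le1/(2\bar G)$ and $0<\nu<1$. Throughout, $C$ and $c$ denote positive numbers that depend only on these four constants. We write $\|Z\|_{\psi_2}=\inf\{t>0:E\exp(Z^2/t^2)\le2\}$. The design satisfies the following conditions.

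**(A1)** The vectors $w_{ij}$ are i.i.d. and independent of the labels, coefficients and errors. For all $x$, $\|x^Tw_{ij}\|_{\psi_2}\le B\|x\|$. For all $2(s+d)$-sparse $x$, $x^T\Sigma x\ge\|x\|^2/B$.

**(A2)** We have $m\le m_i\le Bm$, and one of the following holds:

- (i) $\bar G=1$ and $m\ge2$;
- (ii) $m\ge6\bar G$;
- (iii) $m\ge3$, and the covariates other than the intercept are jointly Gaussian with mean zero.

**(A3)** We have $1\le s\le p$ and $2\le d\le\min(q,n^{1-\nu})$.

Let $J$ be the identity matrix, except that in case (iii) it sets the intercept coordinate to zero. The parameter space $\mathcal M_G$ is defined by three conditions.

**(B1)** At most $s$ coordinates are nonzero in some $\beta_g$, and at most $d$ rows are nonzero in some $\Psi_g$.

**(B2)** For all $g$, $\|\beta_g\|^2+\operatorname{tr}\Psi_g\le B$ and $1/B\le\sigma_g^2\le B$.

**(B3)** All $\pi_g\ge a$, and $\|J(\beta_g-\beta_l)\|+\|J(\Psi_g-\Psi_l)J\|_F\ge a$ for $g\ne l$.

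The constant $a$ may be small, so the clusters can overlap heavily. They may also have identical fixed effects. The matrices $\Psi_g$ may be singular on their supports.

### 3.2 | Signed membership weights

When clusters overlap, the labels cannot be recovered. We construct weights that isolate one cluster in expectation.

Fix a vector $v$ and let $\xi=v^T\Sigma\gamma$. In cluster $g$, $\xi$ has the law $N(\alpha_g,\chi_g)$, where $\alpha_g=v^T\Sigma\beta_g$ and $\chi_g=v^T\Sigma\Psi_g\Sigma v$. Write $\vartheta(v)=(\pi_g,\alpha_g,\chi_g)_{g\le G}$. For a polynomial $f$, let $\Phi_{gj}(f)$ be the mean of its $j$th derivative under $N(\alpha_g,\chi_g)$. With $\psi_l=\Psi_l\Sigma v$, Gaussian integration by parts gives

$$\begin{aligned}
E\{f(\xi)\gamma\}&=\sum_l\pi_l\{\Phi_{l0}(f)\beta_l+\Phi_{l1}(f)\psi_l\},\\
E\{f(\xi)\gamma\gamma^T\}&=\sum_l\pi_l\{\Phi_{l0}(f)(\beta_l\beta_l^T+\Psi_l)+\Phi_{l1}(f)(\beta_l\psi_l^T+\psi_l\beta_l^T)+\Phi_{l2}(f)\psi_l\psi_l^T\}.
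\end{aligned} \tag{5}$$

Suppose that $f_g$ has degree at most $k_0=6\bar G-2$ and solves

$$\pi_l\Phi_{lj}(f_g)=1\{l=g,\ j=0\}\qquad\text{for all }l\text{ and }j=0,1,2. \tag{6}$$

Then the two expectations in (5) equal $\beta_g$ and $\beta_g\beta_g^T+\Psi_g$.

Although $\xi_i$ is unobserved, its powers have unbiased estimators. For subjects in group 2 and $0\le k\le k_0$, set

$$\omega_{ik}(v)=\prod_{j=1}^k y_{ij}\,v^Tw_{ij}\quad\text{in case (ii)},\qquad \omega_{ik}(v)=\frac{y_{i1}^k}{k!}\operatorname{Re}\,(v^Tw_{i1}+\mathrm i\,v^Tw_i^*)^k\quad\text{in case (iii)}. \tag{7}$$

Here $w_i^*$ is the first covariate vector of the corresponding subject in group 3. We reserve $k_1=k_0$ measurements in case (ii) and $k_1=1$ in case (iii). In all cases $\ell\ge cm$.

Several ingredients come from earlier work. For directly observed normal mixtures, Lindsay and Basak (1993) and Lindberg et al. (2021) fit one projection and then solve linear moment equations. Kalai et al. (2010) also use univariate projections, and Doss et al. (2023) combine a spectral reduction with a net of directions. The second weight in (7) is a form of the Hermite identity used for mixtures of regressions (e.g., Diakonikolas and Kane, 2024).

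### 3.3 | Algorithm

The small constants $a_1,\eta_1,\eta_2,\eta_3$ are fixed in the proofs. Let $\mathcal K_j$ be the compact set of parameters of $j$-component univariate normal mixtures with weights at least $a$, $|\alpha_g|\le B^5$, $0\le\chi_g\le B^5$, and points $(\alpha_g,\chi_g)$ at mutual distance at least $a_1$. Let $\operatorname{mom}_k(\vartheta)$ be the $k$th moment of the mixture with parameter $\vartheta$.

If $\bar G=1$, we use the estimator of Section 2.2. Otherwise we proceed as follows, choosing all minimizers measurably.

**ALGORITHM 1**

1. *Directions.* Compute $A(1)$ on group 1. Let $\hat M$ minimize $\|A(1)-\hat\Sigma H\hat\Sigma\|_{\mathcal T}$ over $H\succeq0$ with $\operatorname{tr}H\le B$ whose nonzero rows lie in a union of at most $s$ indices from $\mathcal P$ and $d$ from $\mathcal Q$. Let $\mathcal W$ be spanned by the eigenvectors of $J\hat MJ$ with eigenvalues above $\eta_1$. Let $\mathcal V$ be a smallest $\eta_2$-net of the unit ball of $\mathcal W$.

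2. *Univariate fit.* Let $\bar\omega_k(v)$ be the average of (7) over group 2, and put
$$\operatorname{err}_j=\min_{v\in\mathcal V,\ \vartheta\in\mathcal K_j}\ \max_{k\le k_0}|\bar\omega_k(v)-\operatorname{mom}_k(\vartheta)|.$$
Let $\hat G$ be the largest $j\le\bar G$ with $\operatorname{err}_j\le\eta_3$, or 1 if there is none. Let $(\hat v,\hat\vartheta)$ attain $\operatorname{err}_{\hat G}$, and take the $\hat\pi_g$ from $\hat\vartheta$.

3. *Weights.* Let $\hat f_g(t)=\sum_{k\le k_0}\hat f_{gk}t^k$ solve (6) at $\hat\vartheta$ with the smallest coefficient norm.

4. *Effects.* Obtain $(\hat\beta_g,\hat\Psi_g)$ from (4) with $b=\sum_k\hat f_{gk}b(\omega_k(\hat v))$ and $A=\sum_k\hat f_{gk}A(\omega_k(\hat v))$.

The procedure takes $s$, $d$ and the constants $\bar G,B,a,\nu$ as inputs. It does not use $G$, $\Sigma$ or the supports.

### 3.4 | Minimax and selection properties

If $\hat G\ne G$, set $\mathcal L(\hat\theta,\theta)=1$. Otherwise let

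$$\mathcal L(\hat\theta,\theta)=\min\sum_{g=1}^G\big\{(\hat\pi_g-\pi_g)^2+\|\hat\beta_g-\beta_g\|^2+\|\hat\Psi_g-\Psi_g\|_F^2\big\},$$

where the minimum is over relabelings of the estimated clusters.

**Theorem 1 (Rate of convergence).** *Under (A1)–(A3), the estimator of Section 3.3 satisfies, for every $G\le\bar G$,*

$$\sup_{\theta\in\mathcal M_G}E_\theta\,\mathcal L(\hat\theta,\theta)\le C\min(1,\rho^2).$$

Thus consistency holds whenever $n\to\infty$ and $\Lambda=o(nm)$, so $\log p$ and $\log q$ may exceed the number of subjects. The proof separates two sources of error. Variation between subjects has bounded total variance and costs $1/n$ in any dimension. Only variation within subjects pays for the search over supports.

**Theorem 2 (Lower bound).** *Under (A1)–(A3), for every $G\le\bar G$,*

$$\inf_{\tilde\theta}\sup_{\theta\in\mathcal M_G}E_\theta\,\mathcal L(\tilde\theta,\theta)\ge c\min(1,\rho^2).$$

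*The infimum includes estimators that know $G$ and the covariate distribution.*

Every term of (2) is therefore necessary. The last term is the cost of leaving the covariance unstructured. It changes form at $d^3=nm^2$, beyond which the trace bound makes a low-rank approximation preferable.

For selection, fix $0<\lambda<1$. Set to zero each coordinate of $\hat\beta_g$ of absolute value at most $\lambda$. Also set to zero each row of $\hat\Psi_g$ of Euclidean norm at most $\lambda$, together with its column.

**Theorem 3 (Sparsistency and oracle rate).** *Assume (A1)–(A3) and $\theta\in\mathcal M_G$.*

*(a) With probability at least $1-C\rho^2/\lambda^2$, we have $\hat G=G$ and, after relabeling, thresholding removes every zero coordinate of $\beta_g$ and every zero row of $\Psi_g$. On the same event it keeps every coordinate and row of size above $2\lambda$.*

*(b) Suppose that $\rho/\lambda\to0$ and that all nonzero coordinates and rows have size above $2\lambda$. Rerun the estimator on the selected candidates, with $\Lambda$ replaced by $s+d$. Its loss is*

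$$O_p\Big(\frac1n+\frac{s+d}{nm}+\min\Big\{\frac{d^2}{nm^2},\frac{\sqrt d}{m\sqrt n}\Big\}\Big).$$

For a direct comparison with Yang and Wu, let $L_g$ be the Cholesky factor of the active block of $\Psi_g/\sigma_g^2$, padded with zeros.

**Corollary 1.** *Assume (A1)–(A3) and $\theta\in\mathcal M_G$, with $s$ and $d$ bounded and $\rho\to0$. Suppose that the eigenvalues of the active block of each $\Psi_g$ are bounded away from zero. Then there are estimators $\hat L_g$ such that, after relabeling,*

$$\sum_g\big\{\|\hat\beta_g-\beta_g\|^2+\|\hat L_g-L_g\|_F^2\big\}=O_p\Big(\frac1n+\frac{\log p+\log q}{nm}\Big).$$

*If also the smallest nonzero $|\beta_{gj}|$ is of larger order than $\rho$, refitting gives $O_p(1/n)$.*

For bounded $m$, the first bound has the order found by Yang and Wu, now for all clusters with unobserved labels. It is of smaller order whenever $m$ and $pq$ both diverge.

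## 4 | CONCLUSION

Under (A1)–(A3) and (B1)–(B3), the minimax risk for a mixture of sparse LMM is of order $\min(1,\rho^2)$. This order is the same for every $G\le\bar G$. Hence not knowing the labels or the number of clusters costs only a constant factor.

The result is theoretical, and we report no numerical study. It has four main limitations.

1. The minimizations search over supports, whose number is polynomial in $p$ and $q$ when $s$ and $d$ are bounded, but not in general.
2. Upper bounds on $s$ and $d$ are inputs.
3. Condition (A1) excludes deterministic time trends and time-invariant covariates other than the intercept.
4. The constants come partly from compactness arguments, so the theory does not cover a growing number of clusters or vanishing separation.

## SUPPORTING INFORMATION

### S1 | Preliminaries

We use standard properties of sub-Gaussian variables and Bernstein's inequality (Vershynin, 2018, Chapter 2). Condition (A1) gives $\|\Sigma\|_{\rm op}\le B^2$. The nuclear norm is written $\|\cdot\|_*$.

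The loss of our estimator is bounded by a constant. For the upper bounds we may therefore assume $n\ge3$ and $n^{-1/2}\le\rho\le1$. Since $r\le2\min(d,m\sqrt{n/d})$, $T^8\le C\rho^{-\nu}$ and $d\le n^{1-\nu}$,

$$\frac{rd}{nm^2}\le2\rho^2,\qquad T^8\,\frac{\Lambda+rd}{nm}\le C\rho^{-\nu}\big(\rho^2+n^{-\nu/2}\big)\le C. \tag{S1}$$

If $r<2d$, then $m\sqrt n<2d^{3/2}$, and so

$$\frac1r\le\frac{\sqrt d}{m\sqrt n}\le2\rho^2. \tag{S2}$$

Every $U\in\mathcal U$ has $|U|\le2\Lambda$, and $\log|\mathcal U|\le C\Lambda$. For each $U$, take a $1/4$-net of the unit ball on $U$, of size at most $9^{|U|}$. For each $K$, the matrices on $K\times K$ of rank at most $r$ and unit Frobenius norm have a $1/4$-net of size at most $36^{(4d+1)r}$ (Candès and Plan, 2011, Lemma 3.1).

The supremum of the absolute value of a linear, bilinear or quadratic form over $\mathcal X$ is at most twice its maximum over these nets. The same holds for a linear form over $\mathcal T$. Indeed, a matrix of rank at most $2r$ is a sum of two matrices of rank at most $r$, neither of larger Frobenius norm.

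Consequently, if a random linear form $Z$ satisfies $Ee^{tZ}\le e^{t^2V}$ for all $t$ at each point of its index set, then

$$E\sup_{\mathcal X}Z^2\le CV\Lambda,\qquad\text{respectively}\qquad E\sup_{\mathcal T}Z^2\le CV(\Lambda+rd). \tag{S3}$$

Put $\delta=\sup_{x,x'\in\mathcal X}|x^T(\hat\Sigma-\Sigma)x'|$ and $\delta_*=\delta+\delta^2$. Bernstein's inequality on the nets shows that, with probability at least $1-e^{-t}$,

$$\delta\le C\sqrt{\frac{\Lambda+t}{nm}}+C\,\frac{\Lambda+t}{nm}.$$

As $\Lambda\le nm$, integration gives $E\delta_*^2\le C\rho^2$.

### S2 | The weighted moments

**Lemma 1.** *Suppose that the subjects of a group, together with their weights $\omega_i$, are i.i.d. Suppose that $\omega_i$ is independent of the two blocks given $(g_i,\gamma_i)$, and that $E|\omega_i|^k\le C_k$ for all $k$. Then*

$$E\|b(\omega)-\Sigma E(\omega\gamma)\|_{\mathcal X}^2+E\|A(\omega)-\Sigma E(\omega\gamma\gamma^T)\Sigma\|_{\mathcal T}^2\le C\rho^2.$$

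*Proof.* **Step 1: bias.** Put $\kappa_i=1+\|\gamma_i\|$. By (B2), each moment of $\kappa_i$ is bounded by a constant. Given $(g_i,\gamma_i)$, the response $y_{ij}$ has a continuous law with $\psi_2$-norm at most $C\kappa_i$.

Let $\bar u_i=E(u_i\mid g_i,\gamma_i)$. Conditional independence gives $Eb(\omega)=E([\omega]\bar u)$ and $EA(\omega)=E([\omega]\bar u\bar u^T)$. With $k=\lceil8/\nu\rceil$, we have $|t-[t]|\le|t|^{k+1}T^{-k}\le\rho|t|^{k+1}$. Applying the Cauchy–Schwarz inequality in each direction yields $\|\bar u_i-\Sigma\gamma_i\|\le C\rho\kappa_i^{k+1}$. Also $|\omega_i-[\omega_i]|\le\rho|\omega_i|^{k+1}$. By Hölder's inequality, the biases of $b(\omega)$ and $A(\omega)$ are at most $C\rho$ in Euclidean and Frobenius norm. These norms dominate $\|\cdot\|_{\mathcal X}$ and $\|\cdot\|_{\mathcal T}$.

**Step 2: a conditionally sub-Gaussian decomposition.** Let $\bar F_i$ be the survival function of $|y_{ij}|$ given $(g_i,\gamma_i)$. For $j$ in either block, define

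$$H_{ij}=\min\{T,\lceil-\log_2\bar F_i(|y_{ij}|)\rceil\}.$$

The variable $\bar F_i(|y_{ij}|)$ is conditionally uniform. Hence

$$2^{-h}\le P(H_{ij}=h\mid g_i,\gamma_i)\le2^{1-h},\qquad h=1,\dots,T.$$

If $H_{ij}=h<T$, then $\bar F_i(|y_{ij}|)\ge2^{-h}$, which forces $|y_{ij}|\le C\kappa_i\sqrt h$. If $H_{ij}=T$, then $|[y_{ij}]|\le H_{ij}$. In both cases, $|[y_{ij}]|\le\min(T,C\kappa_iH_{ij})$.

Let $\mathcal G$ be generated by all the $g_i$, $\gamma_i$, $\omega_i$ and $H_{ij}$. Given $\mathcal G$, the block observations remain independent, and each has been conditioned on an event of probability at least $2^{-H_{ij}}$. Thus, for a unit vector $x$,

$$E\big[\exp\{(x^Tw_{ij})^2/B^2\}\mid\mathcal G\big]\le2^{H_{ij}+1}.$$

By Jensen's inequality, the conditional $\psi_2$-norm of $x^Tw_{ij}$ is at most $B\sqrt{H_{ij}+1}$. Define

$$\tau_i^2=\frac C\ell\sum_jH_{ij}\min(T,\kappa_iH_{ij})^2,$$

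where the sum is over both blocks and $C$ is large enough. Then $\tau_i^2\le CT^3$. Each moment of $\tau_i$ is bounded by a constant, because the $H_{ij}$ have geometric tails.

Write $u_i=\mu_i+e_i$ with $\mu_i=E(u_i\mid\mathcal G)$, and likewise $u_i'=\mu_i'+e_i'$. Given $\mathcal G$, all the vectors $e_i$ and $e_i'$ are independent and centered. Moreover,

$$\|\mu_i\|\le\tau_i,\qquad E(e^{x^Te_i}\mid\mathcal G)\le\exp(\tau_i^2\|x\|^2/\ell)\quad\text{for all }x, \tag{S4}$$

and the same holds with primes.

**Step 3: variation between subjects.** The terms $[\omega_i]\mu_i$ and $[\omega_i]\mu_i\mu_i'^T$ are i.i.d. over $i$, with means $Eb(\omega)$ and $EA(\omega)$. Their Euclidean and Frobenius norms have bounded second moments. Their averages therefore have mean squared deviation at most $C/n$ in these norms.

**Step 4: terms linear in the noise.** For $\mathcal G$-measurable numbers $t_i$, (S3) and (S4) give

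$$E\Big(\Big\|\frac1{n_0}\sum_it_ie_i\Big\|_{\mathcal X}^2\ \Big|\ \mathcal G\Big)\le\frac{C\Lambda}{nm}\cdot\frac1{n_0}\sum_it_i^2\tau_i^2. \tag{S5}$$

Taking $t_i=[\omega_i]$ completes the bound for $b(\omega)$.

Let $N_1=n_0^{-1}\sum_i[\omega_i]e_i\mu_i'^T$, and let $z$ be an independent standard Gaussian vector. Write $P_U$ for the coordinate projection on $U$. The nonzero rows of any member of $\mathcal T$ are indexed by a subset of some $U\in\mathcal U$. Hence

$$\|N_1\|_{\mathcal T}^2\le\max_U\|P_UN_1\|_F^2=\max_UE_z\|P_UN_1z\|^2\le E_z\|N_1z\|_{\mathcal X}^2.$$

Apply (S5) with $t_i=[\omega_i]\mu_i'^Tz$ and average over $z$. This gives

$$E\|N_1\|_{\mathcal T}^2\le\frac{C\Lambda}{nm}E(\omega^2\tau^4)\le C\rho^2.$$

The term with $\mu_ie_i'^T$ has the same bound, since $\mathcal T$ is closed under transposition.

**Step 5: the bilinear term.** Let $N_2=n_0^{-1}\sum_i[\omega_i]e_ie_i'^T$, and put

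$$Q=\sup_{x\in\mathcal X}\frac1{n_0}\sum_iZ_i(x),\qquad Z_i(x)=[\omega_i]^2\tau_i^2(x^Te_i')^2.$$

Each row of a matrix $\Delta\in\mathcal T$ is supported on a member of $\mathcal U$. Summing over the rows gives

$$\frac1{n_0}\sum_i[\omega_i]^2\tau_i^2\|\Delta e_i'\|^2\le Q.$$

Condition on $\mathcal G$ and all the $e_i'$. Then (S3) and (S4) yield

$$E\|N_2\|_{\mathcal T}^2\le C\,\frac{\Lambda+rd}{nm}\,EQ.$$

It remains to bound $EQ$. By (S4), $E\{\exp(Z_i(x)/t_i)\mid\mathcal G\}\le2$ for $t_i=C[\omega_i]^2\tau_i^4/\ell$, where terms with zero weight are omitted. All the $t_i$ are at most $t_*=CT^8/\ell$. Jensen's inequality gives $E\{\exp(Z_i(x)/t_*)\mid\mathcal G\}\le2^{t_i/t_*}$. Multiply over $i$, sum over the net and take logarithms. This gives

$$n_0E(Q\mid\mathcal G)\le C\Big(\sum_it_i+t_*\Lambda\Big).$$

Therefore $EQ\le C\{1/m+T^8\Lambda/(nm)\}$. By (S1),

$$E\|N_2\|_{\mathcal T}^2\le C\,\frac{\Lambda+rd}{nm^2}+C\,T^8\,\frac{\Lambda+rd}{nm}\cdot\frac{\Lambda}{nm}\le C\rho^2.\qquad\square$$

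### S3 | The minimum-distance step

Let $M=E(\gamma\gamma^T)=\sum_g\pi_g(\beta_g\beta_g^T+\Psi_g)$.

**Lemma 2.** *Let $(\beta,\Psi)$ be feasible in (4), and put*

$$e=\|b-\Sigma\beta\|_{\mathcal X}+\|A-\Sigma(\beta\beta^T+\Psi)\Sigma\|_{\mathcal T}.$$

*Then $\|\hat\beta-\beta\|+\|\hat\Psi-\Psi\|_F\le C(e+\delta_*+\rho)$. Moreover, $E\|\hat M-M\|_{\rm op}^2\le C\rho^2$.*

*Proof.* By (A1) and the minimizing property of $\hat\beta$,

$$\|\hat\beta-\beta\|/B\le\|\Sigma(\hat\beta-\beta)\|_{\mathcal X}\le2e+C\delta.$$

For $x\in\mathcal X$ and $U\in\mathcal U$, we have $\|P_U(\hat\Sigma-\Sigma)x\|\le\delta$. Hence $\|\hat\Sigma xx^T\hat\Sigma-\Sigma xx^T\Sigma\|_{\mathcal T}\le C\delta_*$. For $H\succeq0$ supported on some $U\times U$, the spectral decomposition then gives

$$\|\hat\Sigma H\hat\Sigma-\Sigma H\Sigma\|_{\mathcal T}\le C\delta_*\operatorname{tr}H. \tag{S6}$$

It follows that the second criterion in (4) is at most $C(e+\delta_*)$ at $\Psi$, and hence also at $\hat\Psi$. Applying (S6) again,

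$$\|\Sigma(\hat\Psi-\Psi)\Sigma\|_{\mathcal T}\le C(e+\delta_*).$$

Choose $K$ containing both supports, and let $R=\Sigma_{KK}(\hat\Psi-\Psi)_{KK}\Sigma_{KK}$. Then $\|R\|_F\ge\|\hat\Psi-\Psi\|_F/B^2$ and $\|R\|_*\le C$.

The squares of the $r$ largest singular values of $R$ sum to at most $\|\Sigma(\hat\Psi-\Psi)\Sigma\|_{\mathcal T}^2$. If $r=2d$, there are no others. If $r<2d$, the squares of the others sum to at most $\|R\|_*^2/r\le C\rho^2$, by (S2). This proves the first claim.

The matrix $M$ is feasible in step 1 of Algorithm 1, and $\hat M-M$ is supported on some $U\times U$. The rank-one members of $\mathcal T$, (A1) and (S6) give

$$\|\hat M-M\|_{\rm op}/B^2\le\|\Sigma(\hat M-M)\Sigma\|_{\mathcal T}\le2\|A(1)-\Sigma M\Sigma\|_{\mathcal T}+C\delta_*.$$

Now apply Lemma 1 with unit weights. $\square$

### S4 | A separating direction

**Lemma 3.** *The constants $\eta_1$, $\eta_2$ and $a_1$ can be chosen so that $|\mathcal V|\le C$ always, and so that $\vartheta(v)\in\mathcal K_G$ for some $v\in\mathcal V$ whenever $\|\hat M-M\|_{\rm op}\le\eta_1$.*

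*Proof.* The trace bound gives $\dim\mathcal W\le B/\eta_1$, and hence $|\mathcal V|\le C$. The bounds on the weights, $\alpha_g$ and $\chi_g$ hold for every $v$ in the unit ball. Only the separation needs proof, so let $G\ge2$.

The matrix $J$ commutes with $\Sigma$ and fixes $\mathcal W$ pointwise. We may therefore replace $\beta_g,\Psi_g,M,\hat M$ by $J\beta_g,J\Psi_gJ,JMJ,J\hat MJ$ without changing $\vartheta(v)$.

Let $\Pi$ be the orthogonal projection on $\mathcal W$. Then $\|(I-\Pi)M(I-\Pi)\|_{\rm op}\le2\eta_1$. Since $a(\beta_g\beta_g^T+\Psi_g)\preceq M$, both $\|(I-\Pi)\beta_g\|$ and $\|(I-\Pi)\Psi_g^{1/2}\|_{\rm op}$ are at most $\sqrt{2\eta_1/a}$. Thus

$$\|\beta_g-\Pi\beta_g\|+\|\Psi_g-\Pi\Psi_g\Pi\|_{\rm op}\le C\sqrt{\eta_1}.$$

Vectors in $\mathcal W$ are $(s+d)$-sparse, so $\Pi\Sigma\Pi\succeq\Pi/B$. For $g\ne l$, put $x=\beta_g-\beta_l$ and $\Delta=\Psi_g-\Psi_l$. Then

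$$\|\Pi\Sigma x\|\ge\|x\|/B-C\sqrt{\eta_1},\qquad \|\Pi\Sigma\Delta\Sigma\Pi\|_{\rm op}\ge\|\Delta\|_{\rm op}/B^2-C\sqrt{\eta_1},$$

where $C$ does not depend on $\eta_1$. Also $\|\Delta\|_F^2\le\|\Delta\|_*\|\Delta\|_{\rm op}\le2B\|\Delta\|_{\rm op}$. Condition (B3) therefore gives $\|x\|+\|\Delta\|_{\rm op}\ge c$.

Fix $\eta_1$ small enough. Each polynomial

$$F_{gl}(v)=(v^T\Sigma x)^2+(v^T\Sigma\Delta\Sigma v)^2$$

then has supremum between $c$ and $C$ on the unit ball of $\mathcal W$.

For a bounded number of polynomials of bounded degree in a bounded number of variables, the supremum norm of the product is at least $c$ times the product of the supremum norms. This follows by normalizing and using compactness, because a product of nonzero polynomials is nonzero. Hence $\prod_{g<l}F_{gl}\ge c$ at some point of the ball. Each factor is at most $C$, so each is at least a positive constant there.

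The $F_{gl}$ are $C$-Lipschitz on the ball. For small constants $\eta_2$ and $a_1$, some $v\in\mathcal V$ therefore has $F_{gl}(v)\ge a_1^2$ for all $g\ne l$. $\square$

### S5 | Univariate mixtures

We use the following result of Kalai et al. (2010). A nontrivial linear combination of $k$ univariate normal densities with distinct variances has at most $2(k-1)$ real zeros. The sign-matching argument below is also theirs.

**Lemma 4.** *There is a constant $C_0$ such that the following hold for all $j\le\bar G$ and $\vartheta\in\mathcal K_j$.*

*(a) Let $\vartheta'$ be any $j$-component parameter with $|\alpha_g'|\le B^5$ and $0\le\chi_g'\le B^5$, allowing zero weights and repeated components. After relabeling,*

$$\|\vartheta-\vartheta'\|\le C_0\max_{k\le k_0}|\operatorname{mom}_k(\vartheta)-\operatorname{mom}_k(\vartheta')|.$$

*(b) Equations (6) at $\vartheta$ have a solution of degree at most $k_0$ with coefficient norm at most $C_0$.*

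*Proof.* We first show that two families of functionals are linearly independent on the polynomials of degree at most $k_0$:

- (I) $\Phi_{g0},\Phi_{g1},\Phi_{g2}$ at up to $\bar G$ distinct points $(\alpha_g,\chi_g)$;
- (II) $\Phi_{g0}$ at up to $2\bar G$ distinct points.

Convolution with $N(0,1)$ is a bijection of this polynomial space and commutes with differentiation. We may thus add one to every variance. Let $\varphi_g$ be the resulting densities.

A linear combination of the functionals is integration against a function $F=\sum_{g,h}t_{gh}(-1)^h\varphi_g^{(h)}$. Replace the derivatives by finite differences and perturb the variances. This shows that $F$ is a pointwise limit of combinations of at most $3\bar G$ normal densities with distinct variances. Hence $F$ changes sign at most $2(3\bar G-1)=k_0$ times.

If $F\not\equiv0$, there is a nonzero polynomial $f$ of degree at most $k_0$ with $fF\ge0$, and then $\int fF>0$. So a combination that vanishes on the polynomial space has $F\equiv0$. Its Laplace transform gives

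$$\sum_g\Big(\sum_ht_{gh}u^h\Big)\exp\{\alpha_gu+(\chi_g+1)u^2/2\}=0\qquad\text{for all }u.$$

As $u\to\infty$, the exponentials have distinct orders of growth, with at least exponential ratios. All the $t_{gh}$ therefore vanish, which proves independence.

By (I), the matrix of system (6) has full row rank on the compact set $\mathcal K_j$. Its pseudoinverse is then continuous and bounded, which proves (b).

If (a) fails, take a sequence of pairs along which the ratio of the parameter distance to the moment distance diverges. Pass to a convergent subsequence. The parameter distances are bounded, so the two limits have equal moments up to order $k_0$. By (II), they have the same mixing measure. The first limit has $j$ distinct components with positive weights, so the limits agree after relabeling.

At this common limit, the Jacobian of the polynomial map $\vartheta\mapsto(\operatorname{mom}_k(\vartheta))_{0\le k\le k_0}$ has columns $\Phi_{g0}$, $\pi_g\Phi_{g1}$ and $\pi_g\Phi_{g2}/2$, evaluated on the monomials. It is injective by (I). The ratio is therefore bounded near the limit, which is a contradiction. $\square$

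### S6 | Proof of Theorem 1

For $\bar G=1$, combine Lemmas 1 and 2 with unit weights. Now let $\bar G\ge2$, and set $\eta_3=a/(4C_0)$.

**Unbiasedness of the weights.** Condition on group 1, which fixes $\mathcal V$. For $v\in\mathcal V$, we claim that

$$E\{\omega_{ik}(v)\mid g_i,\gamma_i\}=\xi_i^k,\qquad\xi_i=v^T\Sigma\gamma_i.$$

In case (ii), this follows from the conditional independence of the measurements. In case (iii), $v=Jv$, so $v^Tw_{i1}$ and $v^Tw_i^*$ are independent centered Gaussians of equal variance. Given $(g_i,\gamma_i)$,

$$E\exp\{ty_{i1}+u(v^Tw_{i1}+\mathrm i\,v^Tw_i^*)\}=e^{tu\xi_i}\,Ee^{ty_{i1}}.$$

Comparing the coefficients of $t^ku^k$ proves the claim. In both cases the weights have bounded moments of every order and use no block measurement, so Lemma 1 applies.

Let $\zeta$ be the sum, over $v\in\mathcal V$ and $k\le k_0$, of

$$|\bar\omega_k(v)-E\xi^k|+\|b(\omega_k(v))-\Sigma E(\xi^k\gamma)\|_{\mathcal X}+\|A(\omega_k(v))-\Sigma E(\xi^k\gamma\gamma^T)\Sigma\|_{\mathcal T}.$$

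The number of terms is bounded, so $E\zeta^2\le C\rho^2$. Let $\mathcal E$ be the event that $\|\hat M-M\|_{\rm op}\le\eta_1$ and $\zeta\le\eta_3$. Lemma 2 and Markov's inequality give $P(\mathcal E^c)\le C\rho^2$. We now work on $\mathcal E$.

**The number of clusters.** Lemma 3 gives $\operatorname{err}_G\le\zeta\le\eta_3$, so $\hat G\ge G$. Pad $\vartheta(\hat v)$ with zero weights so that it has $\hat G$ components. Its moments are within $2\eta_3$ of those of $\hat\vartheta$. By Lemma 4(a), all its weights are at least $a-2C_0\eta_3=a/2$. Hence there was no padding, and $\hat G=G$.

The moment distance is then at most $\operatorname{err}_G+\zeta\le2\zeta$. After relabeling,

$$\|\hat\vartheta-\vartheta(\hat v)\|\le2C_0\zeta.$$

In particular, this bounds the errors of the $\hat\pi_g$.

**The effects.** By Lemma 4(b), the coefficients of $\hat f_g$ are bounded. The left sides of (6) are polynomials in the mixture parameters. Thus $\hat f_g$ satisfies (6) at $\vartheta(\hat v)$ up to errors of size $C\zeta$.

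All vectors in (5) have bounded Euclidean norm, and all matrices there have bounded nuclear norm. Holding $\hat v$ and $\hat f_g$ fixed in the expectations, we obtain

$$\|E\{\hat f_g(\xi)\gamma\}-\beta_g\|+\|E\{\hat f_g(\xi)\gamma\gamma^T\}-\beta_g\beta_g^T-\Psi_g\|_*\le C\zeta. \tag{S7}$$

Since $\zeta$ controls every pair $(v,k)$ at once, the dependence of $\hat v$ and $\hat f_g$ on the data does not matter. The input of step 4 satisfies Lemma 2 with $(\beta,\Psi)=(\beta_g,\Psi_g)$ and $e\le C\zeta$.

Thus $\mathcal L\le C(\zeta+\delta_*+\rho)^2$ on $\mathcal E$, and $\mathcal L\le C$ elsewhere. Taking expectations proves the theorem. $\square$

### S7 | Proof of Theorem 2

We use the two-point, Fano and Assouad bounds in their Kullback–Leibler (KL) forms (Tsybakov, 2009, Chapter 2). We also use a consequence of the ordinary and sparse Varshamov–Gilbert bounds (Massart, 2007, Chapter 4). For $1\le k\le N$, there are at least $\max[2,\exp\{ck\log(eN/k)\}]$ unit vectors in $\mathbb R^N$ that are $k$-sparse and at mutual distance at least $c$. Call such a set a packing.

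**Reduction to one cluster.** Let $x_0$ be the coordinate vector of an index in $\mathcal Q$ other than the intercept. Start from

$$\pi_g=1/G,\qquad\sigma_g=1,\qquad\beta_g=0,\qquad\Psi_g=(g/G)x_0x_0^T.$$

We perturb only $(\beta_1,\Psi_1)$. By taking the constants below small, we keep the perturbation below $1/(4G)$ in the combined Euclidean and Frobenius norm, and keep $\|\beta_1\|^2+\operatorname{tr}\Psi_1\le2$. Every family below then lies in $\mathcal M_G$.

Within each family, the identity is the optimal relabeling, so $\mathcal L^{1/2}$ is the ordinary distance between the pairs $(\beta_1,\Psi_1)$. Replacing an estimator by its nearest member of the family multiplies the loss by at most four. By convexity, the KL divergence per subject is at most that between the laws of cluster 1.

**The term $1/n$.** Compare $\Psi_1=x_0x_0^T/G$ with $(1+c/\sqrt n)x_0x_0^T/G$. Even if $\gamma_i$ is observed, the divergence per subject is at most $Cc^2/n$. The two-point bound gives a risk of order at least $1/n$.

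**The fixed effects.** Take $\beta_1=tz$, with $z$ in an $s$-sparse packing on $\mathcal P$. Conditioning on the covariates and the random effect bounds the divergence per subject by $Cmt^2$. Fano's bound, with

$$t^2=c\min\{1,s\log(ep/s)/(nm)\},$$

gives a risk of order at least $t^2$. For a packing of bounded size, the two-point bound gives the same conclusion.

**The support of the random effects.** As in sparse principal component analysis (Cai et al., 2013), take

$$\Psi_1=(x_0+tz)(x_0+tz)^T/G,$$

with $z$ in a $(d-1)$-sparse packing on the other $q-1$ indices of $\mathcal Q$. These matrices are at Frobenius distance at least $ct$ from one another.

Write $\gamma_i=G^{-1/2}Z_i(x_0+tz)$ with $Z_i\sim N(0,1)$. Conditioning on $Z_i$ and the covariates bounds the divergence per subject by $Cmt^2$. Moreover,

$$(d-1)\log\frac{e(q-1)}{d-1}\ge\frac d2\log\frac{eq}d.$$

The same argument gives a risk of order at least $\min\{1,d\log(eq/d)/(nm)\}$.

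**The entries of the covariance.** Fix $d$ indices of $\mathcal Q$, including that of $x_0$. Put

$$r_0=\lfloor\min(d/2,m\sqrt{n/d})\rfloor\ge1,\qquad t=c\sqrt{d/(nm^2)}.$$

For a sign matrix $\Xi\in\{-1,1\}^{(d-r_0)\times r_0}$, define on these indices

$$F_\Xi=\begin{pmatrix}I_{r_0}\\ \Xi/\sqrt d\end{pmatrix},\qquad \Psi_1=x_0x_0^T/G+tF_\Xi F_\Xi^T.$$

The perturbation is positive semidefinite with trace at most $2tr_0\le2c$, as required. Its lower left block shows that the squared distance between two members is at least $4t^2/d$ times the Hamming distance between their sign matrices.

Changing one sign replaces a column $f$ of $F_\Xi$ by a column $f'$, where $\|f-f'\|^2=4/d$ and $\|f+f'\|^2\le8$. The covariance changes by

$$\Delta=\frac t2\{(f-f')(f+f')^T+(f+f')(f-f')^T\}.$$

By (A1) and the Cauchy–Schwarz inequality, $E(w_{ij}^T\Delta w_{ik})^2\le Ct^2/d$ for all $j$ and $k$, including $j=k$.

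For covariance matrices $V,V'\succeq I$, the two KL divergences between $N(0,V)$ and $N(0,V')$ sum to

$$\tfrac12\operatorname{tr}\{V^{-1}(V-V')V'^{-1}(V-V')\}\le\tfrac12\|V-V'\|_F^2.$$

Apply this to the covariance of a subject's responses given the covariates. The divergence between neighboring members, for the whole sample, is at most $Cnm^2t^2/d=Cc^2$. Assouad's bound gives a risk of order at least $t^2r_0(d-r_0)/d$. This is of the order of $r_0d/(nm^2)$, and hence of the last term in (2).

The largest of the four bounds is at least $c\min(1,\rho^2)$. $\square$

### S8 | Proofs of Theorem 3 and Corollary 1

**Theorem 3.** By Theorem 1 and Markov's inequality, $\mathcal L<\lambda^2$ with probability at least $1-C\rho^2/\lambda^2$. On this event $\hat G=G$, and every coordinate and row is estimated with error below $\lambda$. This proves (a).

Under the conditions of (b), the selected sets equal the true ones with probability tending to one. The refitted estimator then coincides with the estimator run on the true active sets. In the proof of Theorem 1, $\Lambda$ serves only to bound $|U|$ and $\log|\mathcal U|$ up to constants. On the true active sets, $s+d$ is such a bound. The proof therefore applies with $\Lambda=s+d$, which gives (b). $\square$

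**Corollary 1.** For bounded $s$ and $d$, we have $\rho^2=O\{1/n+(\log p+\log q)/(nm)\}$. Let $\hat\sigma_g^2$ be the projection on $[1/B,B]$ of

$$\sum_k\hat f_{gk}\,\frac1{n_0}\sum_i\omega_{ik}(\hat v)y_{im}^2-\langle\hat\Sigma,\hat\beta_g\hat\beta_g^T+\hat\Psi_g\rangle,$$

where the inner sum is over group 2. If $\bar G=1$, use unit weights.

The $m$th measurement is not reserved, so for fixed $v$,

$$E\{\omega_{ik}(v)y_{im}^2\}=E\{\xi_i^k(\sigma_{g_i}^2+\gamma_i^T\Sigma\gamma_i)\}.$$

The sample averages have error $O_p(n^{-1/2})$, uniformly over the boundedly many pairs $(v,k)$. By the approximate validity of (6) at $\vartheta(\hat v)$ and by (S7), the first term of the estimator equals

$$\sigma_g^2+\langle\Sigma,\beta_g\beta_g^T+\Psi_g\rangle+O_p(\rho).$$

The second term differs from $\langle\Sigma,\beta_g\beta_g^T+\Psi_g\rangle$ by at most

$$C\big(\delta+\|\hat\beta_g-\beta_g\|+\sqrt d\,\|\hat\Psi_g-\Psi_g\|_F\big)=O_p(\rho).$$

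Hence $\hat\sigma_g^2-\sigma_g^2=O_p(\rho)$.

Threshold with $\lambda\to0$ and $\lambda/\rho\to\infty$. By Theorem 3(a) and the eigenvalue condition, the active block of each $\Psi_g$ is recovered with probability tending to one. Let $\hat L_g$ be the padded Cholesky factor of the selected block of $\hat\Psi_g/\hat\sigma_g^2$, or zero if that block is singular.

The Cholesky map is Lipschitz on matrices of bounded order whose eigenvalues are bounded above and away from zero. This proves the first claim.

For the second claim, choose $\lambda$ also below half the smallest nonzero $|\beta_{gj}|$. The same argument applies to the refitted estimator, whose squared rate in Theorem 3(b) is $O(1/n)$. $\square$
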